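\documentclass[onecolumn]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{col}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Proof of the Error Bound for\\ Robust Elastic Net Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the statistical error bound for the robust elastic net (REN) of Liu, Lin and Yang. The error vector is written, up to scale, as the mean of a random average of $k$ signed coordinate vectors. A union bound over these finitely many averages then controls both the noise and the curvature, with no $\varepsilon$-net and no appeal to a restricted eigenvalue theorem. The argument drops two of the three original conditions and covers every stationary point. The bound as printed is false in general, because it omits a shrinkage bias and two scale factors. We prove it with these restored, and show by examples that none of them can be left out.
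\end{abstract}

\section{Introduction}
Sparse linear regression estimates a $k$-sparse vector in $\R^p$ from about $k\log p$ samples, but one corrupted sample can ruin the estimate. Chen, Caramanis and Mannor \cite{ccm} protect the Lasso by discarding the largest summands of each inner product. Liu, Lin and Yang \cite{lly} apply this device to the elastic net \cite{zh}. Their main result, \cite[Theorem 1]{lly}, bounds the $l_1/l_2$ error of the resulting estimator under arbitrary corruption of $n_o$ samples.

Their proof has three stages. It imports a restricted eigenvalue (RE) theorem for the authentic samples from \cite{lw12}. It transfers the RE property to the trimmed matrix, which requires a small outlier fraction. Finally it estimates the gradient at the true parameter term by term. The main difficulty, uniformity over a continuum of possible error directions, lies inside the imported theorem. Here the second stage disappears, and the other two are replaced by one elementary argument.

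\subsection{Related Work}
The usual elementary proofs of the RE property first reduce to exactly sparse vectors and then prove a uniform bound over those. Loh and Wainwright \cite{lw12} use a convex hull lemma followed by a net. Earlier, Mendelson, Pajor and Tomczak-Jaegermann \cite[Lemmas 2.3 and 3.7]{mpt} placed the approximately sparse vectors in the convex hull of a finite set by these two steps. Rudelson and Zhou \cite{rz} base the reduction on Maurey's empirical method \cite{pisier}.

The shortest reduction we know, and the closest work to ours, is Oliveira's transfer principle \cite[Lemma 5.1]{oliveira}; see also Lecu\'e and Mendelson \cite[Lemma 2.7]{lm}. We use the same sampling distribution and the same idea of averaging a quadratic inequality. Their lemmas take two inputs: a bound on the diagonal, and a bound valid for all sparse vectors. The latter needs its own proof, by PAC-Bayesian methods in \cite{oliveira}, by VC theory in \cite{lm}, or by nets as in \cite{bddw}. We omit that proof, since Maurey's sample takes only $(2p)^k$ values. We also omit the diagonal correction, by using two independent samples.

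The remaining ingredients have precedents too. Bellec \cite{bellec} uses Maurey's finite set to bound localized Gaussian widths, and Bilu and Linial \cite{bl} use unbiased rounding to bound quadratic forms. The analysis of stationary points through the first-order condition follows \cite{lw15}. Absorbing an entrywise matrix error into the $l_1$ norm of the estimator appears in \cite{rt}. The trimming argument is from \cite{ccm}.

\subsection{Contributions}
\begin{itemize}
\item We prove the statistical error bound from a scalar Bernstein inequality and a counting fact about trimming, both proved below. One averaging step treats the linear and quadratic sampling errors together.
\item We evaluate the trimming error at the estimator, whose $l_1$ norm is fixed in advance by the constraint. No RE property of the trimmed matrix is then needed, and no condition on the outlier fraction.
\item We correct the printed statement and give a counterexample for each correction.
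\end{itemize}

\section{Robust Elastic Net Regression}
\subsection{Problem Setup}
Let $\beta^*\in\R^p$ have at most $k$ nonzero entries, where $1\le k<p$. The setting of \cite{lly} is $p\gg n$; we use only $p\ge n$. A random variable $U$ is sub-Gaussian with parameter $a$ if $\E e^{\theta U}\le e^{\theta^2a^2/2}$ for all real $\theta$.

\begin{mydef}[Authentic Samples]
For $i=1,\dots,n$, let $y_i=\langle x_i,\beta^*\rangle+\epsilon_i$, where all the $x_i$ and $\epsilon_i$ are independent. Each $x_i$ has mean zero and covariance $\Sigma\succ0$. For every $u\in\R^p$, the variable $\langle x_i,u\rangle$ is sub-Gaussian with parameter $\sigma_x\|u\|_2$. Each $\epsilon_i$ is sub-Gaussian with parameter $\sigma_\epsilon$.
\end{mydef}

\begin{mydef}[Adversarial Corruption]
The rows of the observed data $(X,y)$ are the $n$ authentic samples and $n_o$ further pairs, in an unknown order. The further pairs are arbitrary and may depend on the authentic ones.
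\end{mydef}

We abbreviate
\[
\lambda=\lambda_{\min}(\Sigma),\qquad B=\|\beta^*\|_2,\qquad \sigma_y=\sqrt{\sigma_\epsilon^2+\sigma_x^2B^2}.
\]
Then $\lambda\le\sigma_x^2$, and each authentic $y_i$ is sub-Gaussian with parameter $\sigma_y$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

\subsection{The REN Model}
For $u,v\in\R^{n+n_o}$, the trimmed inner product $\langle u,v\rangle_{n_o}$ is the sum of the $n$ products $u_iv_i$ of smallest absolute value, with ties broken arbitrarily.\footnote{This is the definition of \cite{ccm} and the one used in the proof in \cite{lly}. The defining display in \cite{lly} misprints it as a sum of $n_o$ absolute values. That paper also divides the data by $\sqrt n$, where we divide the inner products by $n$.} With $X_j$ the $j$th column of $X$ and $\alpha\in[0,1]$, put
\[
\hat S_{jl}=\tfrac1n\langle X_j,X_l\rangle_{n_o},\qquad
\hat\gamma_j=\tfrac1n\langle X_j,y\rangle_{n_o},\qquad
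\hat\Gamma=\alpha\hat S+(1-\alpha)I.
\]
The REN estimator minimizes $\frac12\beta^T\hat\Gamma\beta-\langle\hat\gamma,\beta\rangle$ subject to $\|\beta\|_1\le R$. As in \cite[Theorem 1]{lly}, we take $R=\|\beta^*\|_1$ throughout. A feasible $\hat\beta$ is \emph{stationary} if
\begin{equation}\label{stat}
\langle\hat\gamma-\hat\Gamma\hat\beta,\ \beta-\hat\beta\rangle\le0\qquad\text{whenever }\|\beta\|_1\le R.
\end{equation}
The feasible set is convex, so every local or global minimizer is stationary, even when $\hat\Gamma$ is indefinite.

\section{Performance Guarantees}
\subsection{Preliminaries}
Theorem 1 of \cite{lly} has three conditions: $n\gtrsim\sigma_x^4\lambda^{-2}k\log p$, $\ n_o/n\lesssim\lambda/(\sigma_x^2k\log p)$, and a bounded number of nonzero entries in each column of $\Sigma$. It asserts that, with probability greater than $1-p^{-2}$,
\begin{equation}\label{claim}
\begin{aligned}
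\frac{\|\hat\beta-\beta^*\|_1}{2\sqrt k}\le\|\hat\beta-\beta^*\|_2\lesssim\frac{1}{\alpha\lambda+4(1-\alpha)}\bigg(&\frac{n_o\log p}{n}\Big(\alpha k\sigma_x^2B+\sqrt k\,\sigma_x\sigma_y\Big)\\
&+\Big(\sigma_\epsilon+(1-\alpha)\sqrt k\,\sigma_xB\Big)\sqrt{\frac{k\log p}{n}}\bigg).
\end{aligned}
\end{equation}
Its printed form interchanges the $B^2$ inside $\sigma_y$ with the last $B$. We take these two exponents from the final display of its proof.

For $\alpha<1$, that proof treats the authentic Gram matrix as entrywise close to $I$, although it concentrates around $\Sigma$. The difference contributes the following quantity.

\begin{mydef}[Shrinkage Bias]
Let $b$ be the least nonnegative number such that
\[
\langle(\Sigma-I)\beta^*,\ \beta-\beta^*\rangle\le b\,\|\beta-\beta^*\|_2\qquad\text{whenever }\|\beta\|_1\le R.
\]
\end{mydef}
Clearly $b\le\|(\Sigma-I)\beta^*\|_2$, so $b=0$ when $\Sigma=I$.

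\subsection{Statistical Error Bound}
\begin{thm}\label{main}
Suppose that
\begin{equation}\label{size}
n\ge180^2\,\frac{\sigma_x^4}{\lambda^2}\,k\log p.
\end{equation}
With probability greater than $1-p^{-2}$, for every choice of the outliers, every stationary point $\hat\beta$ satisfies
\begin{equation}\label{bound}
\begin{aligned}
\frac{\|\hat\beta-\beta^*\|_1}{2\sqrt k}\le\|\hat\beta-\beta^*\|_2\le\frac{640}{\alpha\lambda+4(1-\alpha)}\bigg(&\frac{n_o\log p}{n}\Big(\alpha k\sigma_x^2B+\sqrt k\,\sigma_x\sigma_y\Big)+(1-\alpha)b\\
&+\sigma_x\Big(\sigma_\epsilon+(1-\alpha)\sigma_xB\Big)\sqrt{\frac{k\log p}{n}}\bigg).
\end{aligned}
\end{equation}
\end{thm}

\begin{rem}
When $\sigma_x\lesssim1$ and $(1-\alpha)b=0$, Theorem \ref{main} gives \eqref{claim} from the first of its three conditions alone, and improves its last term by a factor $\sqrt k$. Outside this range \eqref{claim} can fail, as Proposition \ref{nec} shows.
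\end{rem}

The two special cases singled out in \cite{lly} follow.

\begin{col}[Robust Lasso]\label{lasso}
Let $\alpha=1$ and $\nu^2=\max_j\Sigma_{jj}$. Under \eqref{size}, with probability greater than $1-p^{-2}$,
\[
\|\hat\beta-\beta^*\|_2\lesssim\frac1\lambda\bigg(\frac{n_o\log p}{n}\Big(k\sigma_x^2B+\sqrt k\,\sigma_x\sigma_y\Big)+\nu\sigma_\epsilon\sqrt{\frac{k\log p}{n}}\bigg).
\]
\end{col}

\begin{rem}
For covariates of unit variance this is exactly \eqref{claim} at $\alpha=1$, whatever the value of $\sigma_x$.
\end{rem}

\begin{col}[Robust Soft Thresholding]\label{rst}
Let $\alpha=0$, $\Sigma=I$ and $\sigma_x\lesssim1$. Under \eqref{size}, with probability greater than $1-p^{-2}$,
\[
\|\hat\beta-\beta^*\|_2\lesssim(\sigma_\epsilon+B)\bigg(\frac{\sqrt k\,n_o\log p}{n}+\sqrt{\frac{k\log p}{n}}\bigg).
\]
\end{col}

\subsection{Necessity of the Corrections}
\begin{prop}\label{nec}
Take Gaussian covariates, $\sigma_x^2=\lambda_{\max}(\Sigma)$, $n_o=0$ and $p=n^2$. In each case below, the three conditions of \cite{lly} hold for large $n$, yet the probability of \eqref{claim} tends to zero for any value of its implied constant.
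\begin{itemize}
\item[(a)] Fix $\alpha<1$ and any $\Sigma_0\succ0$ and $\beta^*$ in a fixed dimension $d$ for which $b>0$. Pad $\beta^*$ with zeros, take $\Sigma=\Sigma_0\oplus I_{p-d}$ and $\sigma_\epsilon=0$, and let $n\to\infty$.
\item[(b)] Take $\alpha=1$, $\Sigma=\tau^2I$, $\beta^*=(e_1+e_2)/\tau$ and standard Gaussian noise. Fix $n$ and let $\tau\to\infty$.
\item[(c)] Take $\alpha=0$, $\Sigma=\sqrt n\,I$, $\beta^*=e_1+e_2$ and $\sigma_\epsilon=0$, and let $n\to\infty$.
\end{itemize}
\end{prop}

\begin{rem}
An instance of (a) has two covariates of unit variance and correlation $1/2$, with $\beta^*=(e_1-e_2)/\sqrt2$. Here $(\Sigma-I)\beta^*=-\beta^*/2$ and $b=1/2$. In (b) and (c) we have $(1-\alpha)b=0$, so these cases account for the extra factor $\sigma_x$ in the two sampling terms of \eqref{bound}. The examples work with either placement of the exponents of $B$.
\end{rem}

\section{Concluding Remarks}
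The proof below never approximates the error vector. A sample of $k$ coordinates may be far from it, but a bilinear form only needs the sample to have the right mean and a comparable second moment. This is why a finite union bound suffices. The corrected bound also shows the cost of shrinking toward the identity: for fixed $\alpha<1$, the estimator can be inconsistent even on clean data. We have not addressed the optimization bound \cite[Theorem 2]{lly}, nor tried to optimize constants.

\section{Proof of Theorem \ref{main}}
\subsection{Technical Lemmas}
The first lemma is a standard form of Bernstein's inequality. The second is the trimming argument of \cite{ccm}.

\begin{lemma}\label{bern}
Let $(U_i,V_i)$, $i\le n$, be independent pairs, with $U_i$ and $V_i$ sub-Gaussian with parameters $a$ and $a'$. The two members of a pair may be dependent. For $0<t\le n/2$ and any fixed $m\le n$, each of the inequalities
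\[
|U_mV_m|\le4aa't,\qquad\Big|\frac1n\sum_{i=1}^n(U_iV_i-\E U_iV_i)\Big|\le4aa'\sqrt{2t/n}
\]
fails with probability at most $2e^{-t}$.
\end{lemma}

\begin{proof}
The case $aa'=0$ is trivial, so scale to $a=a'=1$. For an independent standard Gaussian $g$,
\[
\E e^{U_i^2/4}=\E e^{gU_i/\sqrt2}\le\E e^{g^2/4}=\sqrt2,
\]
and likewise for $V_i$. Put $Z_i=U_iV_i/4$. Since $|Z_i|\le(U_i^2+V_i^2)/8$, Cauchy--Schwarz gives $\E e^{|Z_i|}\le\sqrt2$. Markov's inequality proves the first claim. For $|\theta|\le1$, the exponential series gives
\[
\E e^{\theta Z_i}\le1+\theta\,\E Z_i+\theta^2(\E e^{|Z_i|}-1)\le e^{\theta\E Z_i+\theta^2/2}.
\]
Chernoff's bound with $\theta=\pm\sqrt{2t/n}$ proves the second.
\end{proof}

\begin{lemma}\label{trim}
If $u,v\in\R^{n+n_o}$ and $\mathcal A$ is a set of $n$ indices, then
\[
\Big|\langle u,v\rangle_{n_o}-\sum_{i\in\mathcal A}u_iv_i\Big|\le2n_o\max_{i\in\mathcal A}|u_iv_i|.
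\]
\end{lemma}

\begin{proof}
If the retained set is $\mathcal A$, the difference is zero. Otherwise some index of $\mathcal A$ is discarded, so every retained product has absolute value at most $\max_{i\in\mathcal A}|u_iv_i|$. The retained set and $\mathcal A$ each omit $n_o$ indices, so they differ in at most $2n_o$ indices.
\end{proof}

\subsection{Main Proof}
All sums over $i$ run over the authentic samples. The variable
\[
r_i=y_i-\alpha\langle x_i,\beta^*\rangle=\epsilon_i+(1-\alpha)\langle x_i,\beta^*\rangle
\]
is sub-Gaussian with parameter $\sigma_r=\sigma_\epsilon+(1-\alpha)\sigma_xB$. Define the centered sampling errors $H,h$ and the trimming errors $F,f$ by
\begin{align*}
H&=\frac1n\sum_ix_ix_i^T-\Sigma, & h&=\frac1n\sum_ix_ir_i-(1-\alpha)\Sigma\beta^*,\\
F&=\hat S-\frac1n\sum_ix_ix_i^T, & f&=\hat\gamma-\frac1n\sum_ix_iy_i.
\end{align*}
Put $\delta=18\sqrt{k\log p/n}$ and $\eta=80\,n_o\log p/n$. Condition \eqref{size} says that $5\delta\sigma_x^2\le\lambda/2$. It also implies $10k\log p\le n/2$.

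\paragraph{Step 1: a finite union bound.}
Let $\mathcal W$ be the set of averages of $k$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, with repetitions allowed. Then $|\mathcal W|\le(2p)^k\le p^{2k}$. The second inequality of Lemma \ref{bern}, with $t=10k\log p$, gives
\begin{equation}\label{grid}
|w^THw'|\le\delta\sigma_x^2\|w\|_2\|w'\|_2,\qquad|w^Th|\le\delta\sigma_x\sigma_r\|w\|_2\qquad(w,w'\in\mathcal W),
\end{equation}
except with probability $2p^{4k}\cdot2p^{-10k}\le4p^{-6}$. Next apply its first inequality, with $t=10\log p$, to the $np(p+1)\le2p^3$ authentic products $x_{ij}x_{il}$ and $x_{ij}y_i$. Except with probability $4p^{-7}$, Lemma \ref{trim} then gives, for every choice of the outliers,
\begin{equation}\label{entry}
\max_{j,l}|F_{jl}|\le\eta\sigma_x^2,\qquad\|f\|_\infty\le\eta\sigma_x\sigma_y.
\end{equation}
The total failure probability is at most $8p^{-6}\le p^{-2}/2$. From now on, fix data satisfying \eqref{grid} and \eqref{entry}, and a stationary point $\hat\beta$. Let $\Delta=\hat\beta-\beta^*$, which we may assume is nonzero.

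\paragraph{Step 2: averaging.}
Let $J$ be the support of $\beta^*$. Feasibility gives $\|\beta^*\|_1\ge\|\hat\beta\|_1\ge\|\beta^*\|_1-\|\Delta_J\|_1+\|\Delta_{J^c}\|_1$. Hence
\begin{equation}\label{cone}
\|\Delta\|_1\le2\|\Delta_J\|_1\le2\sqrt k\,\|\Delta\|_2,
\end{equation}
which is the first inequality of \eqref{bound}.

Put $u=\Delta/\|\Delta\|_1$. Draw $k$ independent vectors, each equal to $\operatorname{sign}(u_j)e_j$ with probability $|u_j|$, and let $W\in\mathcal W$ be their average. Taking expectations over these draws only, and using \eqref{cone},
\[
\E W=u,\qquad(\E\|W\|_2)^2\le\E\|W\|_2^2\le\|u\|_2^2+\frac1k\le5\|u\|_2^2.
\]
If $W'$ is an independent copy of $W$, then $u^THu=\E[W^THW']$ and $u^Th=\E[W^Th]$. Averaging \eqref{grid} and rescaling from $u$ to $\Delta$ therefore gives
\begin{equation}\label{avg}
|\Delta^TH\Delta|\le5\delta\sigma_x^2\|\Delta\|_2^2\le\frac\lambda2\|\Delta\|_2^2,\qquad|\Delta^Th|\le\sqrt5\,\delta\sigma_x\sigma_r\|\Delta\|_2.
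\end{equation}

\paragraph{Step 3: stationarity.}
Since $y_i-\alpha\langle x_i,\hat\beta\rangle=r_i-\alpha\langle x_i,\Delta\rangle$, the definitions give the identity
\begin{equation}\label{id}
\hat\gamma-\hat\Gamma\hat\beta=(f-\alpha F\hat\beta)+(h-\alpha H\Delta)+(1-\alpha)(\Sigma-I)\beta^*-\big(\alpha\Sigma+(1-\alpha)I\big)\Delta.
\end{equation}
By \eqref{stat} with $\beta=\beta^*$, this vector has nonnegative inner product with $\Delta$. Because $\|\hat\beta\|_1\le R\le\sqrt kB$, \eqref{entry} bounds the first term by
\[
\|f-\alpha F\hat\beta\|_\infty\le\eta\big(\sigma_x\sigma_y+\alpha\sqrt k\,\sigma_x^2B\big).
\]
Now pair \eqref{id} with $\Delta$. Use \eqref{cone} for the first term, \eqref{avg} for the second, the definition of $b$ for the third, and $\Sigma\succeq\lambda I$ for the fourth. After division by $\|\Delta\|_2$,
\[
\Big(\frac{\alpha\lambda}2+1-\alpha\Big)\|\Delta\|_2\le2\eta\big(\sqrt k\,\sigma_x\sigma_y+\alpha k\sigma_x^2B\big)+\sqrt5\,\delta\sigma_x\sigma_r+(1-\alpha)b.
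\]
The coefficient on the left is at least $(\alpha\lambda+4(1-\alpha))/4$. Substituting $\delta$, $\eta$ and $\sigma_r$ gives \eqref{bound}. \qed

\section{Proof of Corollary \ref{lasso}}
For $\alpha=1$ we have $r_i=\epsilon_i$. Given the authentic covariates, $h_j$ is sub-Gaussian with parameter $\sigma_\epsilon\sqrt{(\Sigma_{jj}+H_{jj})/n}$. Hence, except with probability $2p^{-7}<p^{-2}/2$,
\[
|h_j|\le4\sigma_\epsilon\sqrt{(\Sigma_{jj}+H_{jj})\log p/n}\qquad\text{for all }j.
\]
Since $e_j\in\mathcal W$, \eqref{grid} gives $H_{jj}\le\delta\sigma_x^2\le\lambda\le\nu^2$. By \eqref{cone}, $|\Delta^Th|\le12\,\nu\sigma_\epsilon\sqrt{k\log p/n}\,\|\Delta\|_2$. Use this in Step 3 in place of the second inequality of \eqref{avg}. \qed

\section{Proof of Corollary \ref{rst}}
In Theorem \ref{main}, put $\alpha=0$ and $b=0$, and note that $\sigma_y\lesssim\sigma_\epsilon+B$. \qed

\section{Proof of Proposition \ref{nec}}
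In each case $n_o=0$, while $k$, $\sigma_x^2/\lambda$ and the number of nonzero entries per column of $\Sigma$ stay bounded. So the three conditions hold for large $n$. Also $F=0$ and $f=0$.

\paragraph{(a)}
The right side of \eqref{claim} tends to zero. Since $b>0$, there is a fixed feasible $\beta$ with $c=\langle(\Sigma-I)\beta^*,\beta-\beta^*\rangle>0$. By Lemma \ref{bern} with $t=3\log p$, we have $\max_{j,l}|H_{jl}|=O(\sqrt{\log p/n})$ with probability tending to one. Suppose that \eqref{claim} holds on this event. Then $\|\Delta\|_1=o(1)$. As $h=(1-\alpha)H\beta^*$, identity \eqref{id} yields
\[
\|\hat\gamma-\hat\Gamma\hat\beta-(1-\alpha)(\Sigma-I)\beta^*\|_\infty=o(1).
\]
Thus $\langle\hat\gamma-\hat\Gamma\hat\beta,\beta-\hat\beta\rangle=(1-\alpha)c+o(1)$, which contradicts \eqref{stat} for large $n$.

\paragraph{(b)}
First let $\tau=1$. If $\beta^*$ were stationary, testing \eqref{stat} with $2e_1$ and $2e_2$ would give $\sum_i(x_{i1}-x_{i2})\epsilon_i=0$, an event of probability zero. So the distance $D$ from $\beta^*$ to the closed set of minimizers is almost surely positive. Replacing $(x_i,\beta^*)$ by $(\tau x_i,\beta^*/\tau)$ preserves the responses and changes this distance to $D/\tau$. The right side of \eqref{claim} is a constant times $\tau^{-2}$. Hence \eqref{claim} requires $D=O(1/\tau)$, and the probability of this tends to zero.

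\paragraph{(c)}
For feasible $\beta$ we have $\langle(\Sigma-I)\beta^*,\beta-\beta^*\rangle=(\sqrt n-1)(\beta_1+\beta_2-2)\le0$, so $b=0$. The right side of \eqref{claim} is $O(n^{-1/4}\sqrt{\log n})$. If \eqref{claim} holds and $n$ is large, then $\hat\beta_1,\hat\beta_2>0$, so small moves from $\hat\beta$ along $\pm(e_1-e_2)$ are feasible. Since $\hat\Gamma=I$, \eqref{stat} forces
\[
\Delta_1-\Delta_2=\hat\gamma_1-\hat\gamma_2=\frac1n\sum_i(x_{i1}^2-x_{i2}^2).
\]
Under \eqref{claim} the left side is $o(1)$. The right side converges in distribution to $N(0,4)$ by the central limit theorem. So the probability of \eqref{claim} tends to zero. \qed

\end{document}
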